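# The Quantum Speed Limit of Pure Adaptive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Zabinsky and Smith showed that pure adaptive search minimizes a $k$-Lipschitz function to accuracy $\varepsilon$, over a convex region of diameter $d$ in $\mathbf R^n$, in at most $1+n\ln(kd/\varepsilon)$ expected iterations. We ask how many calls to its sampling step can be saved by a quantum algorithm, which may run the step in superposition and undo it. As $kd/\varepsilon\to\infty$, every such algorithm needs $(1/\sqrt2-o(1))\,n\ln(kd/\varepsilon)$ calls in the worst case, even with $(kd/\varepsilon)^{o(n)}$ free function evaluations. If the distribution of the objective value at a uniform feasible point is known, a quantum walk attains this bound, while classical algorithms still need $(1-o(1))\,n\ln(kd/\varepsilon)$ calls. In that setting the optimal speedup is therefore *exactly* $\sqrt2$.

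**Key Words:** Random search, global optimization, quantum query complexity, quantum walks.

## 1 Introduction

Pure adaptive search (PAS) repeatedly replaces the current point by a uniform point of its improving region. Zabinsky and Smith [16] proved that it reaches the best fraction $p$ of the feasible region in $1+\ln(1/p)$ expected iterations. They deduced a bound linear in the dimension for Lipschitz programs.

Any program that implements the sampling step can be run reversibly, on a superposition of its random seeds. Access of this kind gives quadratic speedups for many Monte Carlo tasks, including mean estimation [12] and pure random search. One might therefore expect it to reduce $n$ to $\sqrt n$. We prove that, with subexponentially many function evaluations, it saves asymptotically at most a factor $\sqrt2$. We also construct an algorithm that saves this factor when the distribution of objective values is known.

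The constant comes from the Poisson process found in [16]. Each iteration lowers the logarithm of the improving volume by a standard exponential variable. A classical search advances at best at the mean of this variable, which is $1$. A quantum search advances at best at its root mean square, which is $\sqrt2$.

The closest earlier work uses Grover's algorithm to *implement* the sampling step from function values [4,8,10], at a total cost of order $p^{-1/2}$ evaluations. Here the step is supplied and its calls are counted. Limits on quantum speedup are known for other sequential tasks, such as iterating a black box [14], computing hash chains [9] and nonsmooth gradient descent [11]. In our problem every call has many outcomes of different quality, and amplitude can be moved toward the better ones. To our knowledge, neither a quantum lower bound nor a quantum speedup was known for it.

The algorithm uses the walk of Szegedy [15] in the electric network form of Belovs [5], on a tree of histories as in [13]. The relation between such walks and the wave equation is standard (see [2]), and the corrector used in the analysis is a standard device of homogenization. The accounting of query cost in [6] suggested the edge weights. The lower bound uses a progress operator, as in the adversary method [1], built on Zhandry's idea of recording queries [18]. Its new ingredient is a signed recording operator, which gives the exact constant.

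## 2 Adaptive Search in Superposition

We study the program

$$(P)\qquad \min_{x\in S}f(x),$$

where $S\subset\mathbf R^n$ is a convex body of diameter at most $d$ and $f$ is $k$-Lipschitz. As in [16], $\nabla f\ne0$ almost everywhere. Write $y_*$ and $y^*$ for the extreme values of $f$, write $\nu$ for volume, and put

$$S(y)=\{x\in S:f(x)\le y\},\qquad p(y)=\frac{\nu(S(y))}{\nu(S)},\qquad u(x)=\ln\frac1{p(f(x))}.$$

We call $u(x)$ the *depth* of $x$. The function $p$ is continuous. Hence, if $X$ is uniform on $S(f(x))$, then $u(X)-u(x)$ is a standard exponential variable.

A *machine* consists of a finite partition of $S$, a representative point in each piece, and a finite set $\Omega$ of seeds. Representatives are coded as bit strings. We add a starting symbol $*$, with $f(*)=y^*$. A *sampler* $\Phi$ maps a representative (or $*$) and a seed to a representative.

**Definition** Fix a target value $y>y_*$. A sampler is *$\gamma$-accurate* if the following hold whenever $f(x)>y$, with $\omega$ uniform on $\Omega$ and $X$ uniform on $S(f(x))$.

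(a) The law of $\Phi(x,\omega)$ is within $\gamma$, in total variation, of the law of the representative of $X$.

(b) The distribution functions of $f(\Phi(x,\omega))$ and $f(X)$ differ by at most $\gamma$.

A quantum algorithm knows $S$ and the machine. It alternates arbitrary unitary operations with a fixed sequence of calls, possibly controlled, of two kinds:

$$\text{sampler: }\ |x,\omega,z\rangle\mapsto|x,\omega,z\oplus\Phi(x,\omega)\rangle,\qquad \text{evaluation: }\ |x,z\rangle\mapsto|x,z\pm f(x)\rangle .$$

It then measures its output. The two calls are the two steps of a PAS iteration. Producing a sample costs one sampler call, and so does erasing it. As in PAS, the sampler is given a point rather than a numerical level. If arbitrary levels could be submitted, bisection on the level would solve (P).

We now describe our algorithm, which assumes that $p(\cdot)$ is known. For example, when the graph of $f$ is a cone over $S$ with known extreme values, $p(y)=((y-y_*)/(y^*-y_*))^n$.

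Fix $\delta\in(0,1)$, and let $[a]$ be the point of $[\delta,1/\delta]$ nearest to $a$. For a standard exponential variable $Z$, put

$$\mu=E\big([Z]\big),\qquad \sigma^2=E\big([Z]^2\big).$$

Then $\mu\to1$ and $\sigma\to\sqrt2$ as $\delta\to0$.

The algorithm moves on a tree of histories. The root is the empty history. Let $x(v)$ be the best point in the history $v$, with ties resolved in favor of the earliest and with $x(v)=*$ at the root. The children of $v$ are

$$(v,\ \omega,\ \Phi(x(v),\omega)),\qquad \omega\in\Omega .$$

Call $v$ *finished* if $f(x(v))\le y$. We also give the root an infinite chain of ancestors, called the *tail*, each having one child.

The edge from $v$ to a child $c$ has a length $s_c$, and $v$ has a parameter $\mu_v$.

- If $v$ is an unfinished history, then $s_c=[u(x(c))-u(x(v))]$ and $\mu_v=\mu$.
- If $v$ is finished or lies in the tail, then $s_c=\mu_v=\sigma$.

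Define the height by $h(\text{root})=0$ and $h(c)=h(v)+s_c$.

There is one basis state for each directed edge. The state $|v,\uparrow\rangle$ points to the parent of $v$, and $|v,\omega\rangle$ points to a child. Fix a smooth function $\Gamma$ equal to $-1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

**Wave Adaptive Search (WAS)** with $T$ iterations

**Step 0.** Put $\ell=T^{3/4}$ and $G(\xi)=\ell\,\Gamma(\xi/\ell)$. Prepare the state whose amplitude on the edge from a tail node $v$ to its child is proportional to $G(h(v))-G(h(v)+2\sigma)$, and which vanishes on all other edges.

**Step 1.** Reverse the directed edge.

**Step 2.** At each node $v$, reflect about the unit vector

$$\sqrt{\frac{\mu_v}{\mu_v+s_v}}\;|v,\uparrow\rangle+\sqrt{\frac{s_v}{\mu_v+s_v}}\;|v,\mathrm{unif}\rangle,$$

where $|v,\mathrm{unif}\rangle$ is the uniform superposition of the edges to its children. Return to Step 1 until $T$ iterations are complete.

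**Step 3.** Measure $v$ and output $x(v)$. The output is arbitrary if $v$ lies in the tail.

Step 1 uses one sampler call. Indeed, the two directions of an edge can be written as $(v,\omega,0,0)$ and $(v,\omega,\Phi(x(v),\omega),1)$, which one call and one bit flip exchange. Tail edges need no call. The quantities $x(v)$, $s_v$ and $\mu_v$ are computed and erased by evaluating $f$ along the history. Thus WAS uses $T$ sampler calls and $O(T^2)$ evaluations, and visits only a finite part of the tree.

## 3 A Comparison with Pure Adaptive Search

Consider the classical walk that moves from $v$ to its parent with probability $\mu_v/(\mu_v+s_v)$, and otherwise to a uniform child. For an exact sampler its height is a martingale, so it makes no progress on average. The corresponding quantum walk carries a wave at speed $\sigma$.

**Lemma 3.1** *Suppose the sampler is $T^{-2}$-accurate. With probability at least $1-CT^{-1/2}$, the node measured by WAS satisfies*

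$$h(v)\ge\sigma T-CT^{3/4},$$

*where $C$ depends only on $\delta$.*

**Proof:** Deferred to the Appendix. ∎

**Theorem 3.2** *Let $\alpha>0$. Suppose that $p(\cdot)$ is known, $y_*<y<y^*$ and $L\ge\ln(1/p(y))$. Put*

$$T=\left\lceil(1+\alpha)L/\sqrt2\,\right\rceil .$$

*For a suitable $\delta=\delta(\alpha)$ and any $T^{-2}$-accurate sampler, WAS finds a point of value at most $y$ with probability at least $1-C_\alpha L^{-1/2}$. It uses $T$ sampler calls and $O(T^2)$ evaluations.*

**Proof:** Choose $\delta$ with $(\sigma-\delta)(1+\alpha)>\sqrt2$. By enlarging $C_\alpha$, we may assume that $L$ is large. On the event of Lemma 3.1, the measured node $v$ is a history, and it has at most $T$ edges.

Suppose $v$ is unfinished. Each of its edge lengths exceeds the corresponding gain in depth by at most $\delta$. Therefore

$$u(x(v))\ge h(v)-\delta T\ge(\sigma-\delta)T-CT^{3/4}>L .$$

This implies $f(x(v))<y$, a contradiction. Hence $v$ is finished. ∎

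By [16, Corollary 5.1], PAS takes $1+\ln(1/p(y))$ expected iterations to reach the same value. So the saving applies to every program with known $p$, once $p(y)$ is small.

## 4 The Rate of Improvement

We next bound the progress of an arbitrary quantum algorithm in a simpler problem. Section 5 transfers the bound to (P).

**Definition** A *cell problem* has a goal $L>0$ and finitely many cells. Cell $c$ has a known base $\lambda_c\in[0,L]$, a random depth $u_c\ge\lambda_c$ taking finitely many values, and a tag $\tau_c$ uniform on $\{1,\dots,\Lambda\}$. All depths and tags are independent. A *name* $(b,\tau)$ is *valid* if $\tau=\tau_b$. There are two kinds of call.

- An *evaluation* at $(b,\tau)$ applies a unitary depending on $u_b$, provided the name is valid.
- A *draw* from $c$ with witness $(b,\tau)$ applies a unitary depending on $\tau_c$, provided that either $\lambda_c=0$, or the witness is valid and $u_b\ge\lambda_c$.

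When its condition fails, a call does nothing. The address of a call may be in superposition. The unitaries are chosen by the algorithm, may depend on the address, and act on the rest of its memory. The algorithm succeeds if it outputs a valid name $(b,\tau)$ with $u_b\ge L$.

Consider one cell, with the space $L^2(u)\otimes L^2(\tau)$ of functions of its depth and tag. Let $\Theta$ be the orthogonal projection that averages over the tag. For a real function $a$ of the depth, define

$$K(a)g=E(ag)\,\mathbf 1+E(g)\,a-E(a)\,g\quad\text{on }L^2(u),\qquad F(a)=(1-a)\otimes I+K(a)\otimes\Theta .$$

Here $1-a$ acts by multiplication. Both operators are self-adjoint, and $K(a)$ is linear in $a$.

**Lemma 4.1**

(i) $\|K(a)\|=(Ea^2)^{1/2}$.

(ii) *$F(a)\mathbf 1=\mathbf 1$. For $0\le a\le1$ we can write $F(a)=J^*\hat F(a)J$, where $J$ is an isometry and $\hat F(a)$ is diagonal with entries in $[-1,1]$. Neither $J$ nor the diagonalizing basis depends on $a$.*

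**Proof:** Write $a=m\mathbf 1+se$, where $e$ is a unit vector orthogonal to $\mathbf 1$. On the span of $\mathbf 1$ and $e$, the matrix of $K(a)$ is

$$\begin{pmatrix}m&s\\ s&-m\end{pmatrix},$$

and on the orthogonal complement $K(a)=-mI$. The norm is therefore $\sqrt{m^2+s^2}$. The case of constant $a$ is immediate. This proves (i).

For (ii), split the space into the constants, the mean zero functions of $u$ alone, and the kernel of $\Theta$. These orthogonal subspaces are invariant under $F(a)$. On the first it is the identity. On the second it multiplies by $1-a-Ea$ and then subtracts the mean. On the third it multiplies by $1-a$. Let $J$ include the second subspace in a separate copy of $L^2(u)$, leaving the other two unchanged. The multipliers $1$, $1-a-Ea$ and $1-a$ all lie in $[-1,1]$. ∎

The next theorem is a Chernoff bound in which a root mean square replaces the usual mean.

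**Theorem 4.2** *Let $\theta>0$, and put*

$$\kappa=\max_c\Big(E\big(e^{\theta(u_c-\lambda_c)}-1\big)^2\Big)^{1/2},\qquad \zeta=\frac{e^{\theta L}}{\sqrt\Lambda}.$$

*Suppose $\kappa\le1$. A quantum algorithm making $q\ge1$ calls, of which $T$ are draws, succeeds with probability at most*

$$(1+8q\zeta)\,e^{-\theta L}(1+\kappa)^T .$$

**Proof:** Regard the state of the algorithm as a function of all depths and tags. It is then a unit vector in the tensor product of the memory with the spaces of the cells. Initially it is a constant function.

Put $a_{c,m}=1\{u_c>m\}$ and $F_c(m)=F(a_{c,m})$, and define

$$D=I+\int_0^L\theta e^{\theta m}\Big(I-\bigotimes_cF_c(m)\Big)\,dm .$$

By Lemma 4.1, $D\succeq I$, and the initial expectation of $D$ is $1$. Operations on the memory alone commute with $D$. Calls and $D$ are block diagonal with respect to the address, so it suffices to prove operator inequalities for a fixed address.

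*Valid names.* Let $D^b$ be obtained from $D$ by replacing $F_b(m)$ with multiplication by $1\{u_b\le m\}$. Then $D-D^b$ is the tensor product of $\Theta_b$ with an operator of norm at most $e^{\theta L}$. For $0\le\lambda\le L$, let $\Pi$ be multiplication by $1\{\tau_b=\tau,\ u_b\ge\lambda\}$. Since $\|\Pi\Theta_b\|\le\Lambda^{-1/2}$,

$$\|\Pi(D-D^b)\|\le\zeta. \tag{1}$$

The operator $D^b$ commutes with $\Pi$. On the range of $\Pi$, the factor $1\{u_b\le m\}$ vanishes for $m<\lambda$, so $D^b\Pi\succeq e^{\theta\lambda}\Pi$. Write $D$ in blocks with respect to $\Pi$. By (1), its first diagonal block is within $\zeta$ of $D^b\Pi$, and its off-diagonal part has norm at most $\zeta$. Its other diagonal block is positive. Hence

$$e^{\theta\lambda}\Pi\preceq D+2\zeta I. \tag{2}$$

Also, if $U$ is unitary and $U-I=\Pi(U-I)\Pi$, then (1) gives

$$\|U^*(D-D^b)U-(D-D^b)\|=\|[U-I,\,D-D^b]\|\le4\zeta. \tag{3}$$

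*Evaluations.* An evaluation $U$ at $(b,\tau)$ commutes with $D^b$. By (3) with $\lambda=0$,

$$U^*DU\preceq D+4\zeta I .$$

*Draws.* Let $U$ be a draw from $c$ with witness $(b,\tau)$. Suppose first that $\lambda_c>0$, and define $\Pi$ with $\lambda=\lambda_c$. Then (3) applies. If $b=c$, then $U$ commutes with $D^b$, and the bound for evaluations holds. Otherwise, expand the factor of cell $c$ to get

$$D^b=D^{bc}-\Theta_cY,\qquad Y=\int_0^L\theta e^{\theta m}\,K(a_{c,m})\otimes1\{u_b\le m\}\otimes\bigotimes_{c'\ne b,c}F_{c'}(m)\,dm .$$

Here $D^{bc}$ has both $F_b$ and $F_c$ replaced by indicators, and it commutes with $U$. The operator $Y$ also commutes with $U$, because $U$ does not depend on $u_c$ or on the cells $c'$. Since $U$ is the identity off the range of $\Pi$,

$$U^*D^bU-D^b=(\Theta_c-U^*\Theta_cU)\,Y\Pi. \tag{4}$$

The first factor is a difference of two orthogonal projections, so its norm is at most $1$.

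Apply Lemma 4.1(ii) to every cell $c'\neq b,c$. By linearity of $K$, the operator $Y\Pi$ is a compression of a direct sum of operators $K(A)$, where

$$A(u_c)=\int_{\lambda_c}^L\theta e^{\theta m}\,w(m)\,1\{u_c>m\}\,dm,\qquad |w(m)|\le1 .$$

The integral starts at $\lambda_c$ because $u_b\ge\lambda_c$ on the range of $\Pi$. Thus

$$|A|\le e^{\theta\lambda_c}\big(e^{\theta(u_c-\lambda_c)}-1\big),$$

and Lemma 4.1(i) gives $\|Y\Pi\|\le\kappa e^{\theta\lambda_c}$.

The self-adjoint operator (4) is supported on the range of $\Pi$, so it is at most $\kappa e^{\theta\lambda_c}\Pi$. Combining this with (2) and (3),

$$U^*DU\preceq(1+\kappa)D+6\zeta I. \tag{5}$$

If $\lambda_c=0$, make the same computation with $D$ in place of $D^b$, with $\Pi=I$ and with no witness cell. It gives $U^*DU-D\preceq\kappa I\preceq\kappa D$, so (5) holds again.

*Conclusion.* After all calls, the expectation of $D$ is at most $(1+\kappa)^T(1+6q\zeta)$. Apply (2) with $\lambda=L$ to each possible output name. The success probability is at most

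$$e^{-\theta L}\big((1+\kappa)^T(1+6q\zeta)+2\zeta\big),$$

which implies the stated bound. ∎

For comparison we record the routine classical counterpart.

**Lemma 4.3** *Suppose each $u_c-\lambda_c$ is stochastically at most a standard exponential variable. For $0<\theta<1$, a classical algorithm making $q$ calls, of which $T$ are draws, succeeds with probability at most*

$$e^{-\theta L}(1-\theta)^{-T}+(q+1)/\Lambda .$$

**Proof:** Treat every name of a cell that has not yet been drawn as invalid. This changes the outcome with probability at most $(q+1)/\Lambda$. Let $m$ be the greatest depth drawn so far, initially $0$. A draw from a new cell $c$ requires $\lambda_c\le m$. It raises $m$ by at most $u_c-\lambda_c$, which is independent of the past. Hence $Ee^{\theta m}\le(1-\theta)^{-T}$ at the end, and Markov's inequality applies. ∎

## 5 Performance Bounds

Assume $kd/\varepsilon\ge64$, and put

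$$B_0=n\ln\frac{kd}{32\varepsilon}.$$

The target value is now $y_*+\varepsilon$. An algorithm *solves* a family of programs at accuracy $\gamma$ if it reaches the target with probability at least $1/100$, for every member of the family and every $\gamma$-accurate sampler. A statement holds on *sufficiently fine machines* if it holds for every partition of small enough mesh, once the seed set is large enough.

**Lemma 5.1** *There is an absolute constant $C$ with the following property. Let $q\ge2$ and $B_0\ge C\ln q$. There exist a finite family of programs (P) on a ball of diameter $d$, all with the same function $p(\cdot)$, and a cell problem such that:*

(i) *$L\ge\max\{16,\ B_0-C\ln(qB_0)\}$ and $\Lambda\ge(1000q)^2e^L$.*

(ii) *Each $u_c-\lambda_c$ is stochastically at most a standard exponential variable.*

(iii) *For every $\gamma>0$, on sufficiently fine machines, an algorithm that solves the family with $q$ calls, $T$ of them to the sampler, yields an algorithm for the cell problem with at most $3q$ calls, $T$ draws and success probability at least $1/200$. If the first algorithm is classical, so is the second.*

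**Proof:** Deferred to the Appendix. ∎

**Theorem 5.2** *Let $kd/\varepsilon\ge64$ and $q\ge2$. There is a family of programs (P), all with the same function $p(\cdot)$, for which the following holds at every accuracy $\gamma>0$ on sufficiently fine machines. A quantum algorithm that solves the family with at most $q$ calls in total must make*

$$T\ \ge\ \frac{B_0}{\sqrt2}-C\big(\sqrt{B_0}+\ln q\big)$$

*sampler calls. A classical algorithm must make at least $B_0-C(\sqrt{B_0}+\ln q)$. The constant $C$ is absolute.*

**Proof:** The bounds are vacuous, for large $C$, unless Lemma 5.1 applies. Take its cell problem and put $\theta=L^{-1/2}\le1/4$. By (ii),

$$\kappa^2\le\frac1{1-2\theta}-\frac2{1-\theta}+1=\frac{2\theta^2}{(1-\theta)(1-2\theta)} .$$

Thus $\kappa\le\sqrt2\,\theta/(1-2\theta)<1$. By (i), $\zeta\le1/(1000q)$. Theorem 4.2 now gives

$$1/200\le2e^{-\theta L+\kappa T}.$$

Since $\ln400<6$, it follows that

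$$\sqrt2\,T\ge(1-2\theta)\big(L-6\sqrt L\big)\ge L-8\sqrt L .$$

For a classical algorithm, Lemma 4.3 gives $1/400\le e^{-\theta L}(1-\theta)^{-T}$, and hence $T\ge L-7\sqrt L$. Both expressions increase with $L$ for $L\ge16$, so (i) completes the proof. ∎

Combining the two bounds determines the leading constant.

**Corollary 5.3** *Put $B=n\ln(kd/\varepsilon)$ and let $kd/\varepsilon\to\infty$, with $n$ varying arbitrarily. Suppose $p(\cdot)$ is supplied, $0<\gamma\le B^{-2}$, and the total number of calls is limited to $q$, where $B^3\le q\le e^{o(B)}$. The number of sampler calls needed to reach $y_*+\varepsilon$ with probability $2/3$, in the worst case over programs (P), machines and $\gamma$-accurate samplers, is*

$$(1+o(1))\,\frac{B}{\sqrt2}\ \text{ for quantum algorithms},\qquad (1+o(1))\,B\ \text{ for classical algorithms}.$$

**Proof:** The lower bounds follow from Theorem 5.2, since $B_0=(1-o(1))B$.

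For the upper bounds we may assume $y_*+\varepsilon<y^*$. Lemma 5.2 of [16] states that $p(y_*+\varepsilon)\ge(\varepsilon/kd)^n$. Theorem 3.2 therefore applies with $L=B$ and any small $\alpha$.

Classically, run PAS, retaining the best point. Until the target is reached, each gain in depth truncated at $1/\delta$ has conditional mean at least $1-e^{-1/\delta}-\gamma/\delta$. For small $\delta$, Chebyshev's inequality for bounded martingale differences shows that $\lceil(1+\alpha)B\rceil$ iterations suffice with probability tending to one. ∎

The lower bounds remain true when $p(\cdot)$ is not supplied, and PAS does not use it. In that case the classical constant is still $1$, and the quantum constant lies between $1/\sqrt2$ and $1$. We have not determined it, because WAS needs $p(\cdot)$ to measure the size of each improvement. In either case, quantum access to the sampling step, with subexponentially many evaluations, leaves the worst-case count linear in the dimension and logarithmic in the accuracy.

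## Appendix

### Proof of Lemma 3.1

Implied constants depend only on $\delta$. We may assume that $T$ is large, and we write $\gamma=T^{-2}$.

*The walk operator.* Give weight $1$ to every edge leaving a tail node. If the edge into a history $v$ has weight $W_v$, give the edge to each child $c$ the weight

$$W_c=\frac{W_v\,s_v}{\mu_v|\Omega|}.$$

The random walk $P$ with these conductances is the classical walk of Section 3.

Represent a state by a function $\psi$ on directed edges, the amplitude on an edge of weight $W$ being $\sqrt W\,\psi$. One iteration of WAS is then the unitary operator

$$(Q\psi)(v\to w)=2\sum_zP(v,z)\,\psi(z\to v)-\psi(w\to v).$$

Given any function $\varphi(v,t)$, put $\psi_t(v\to w)=\varphi(v,t)-\varphi(w,t-1)$. Substitution gives

$$(\psi_{t+1}-Q\psi_t)(v\to w)=\varphi(v,t+1)+\varphi(v,t-1)-2P\varphi(v,t)=:R(v,t). \tag{6}$$

It remains to find a travelling $\varphi$ for which $R$ is small.

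*Moments.* At an unfinished history, $s_c$ is a bounded monotone function of the sampled value. By condition (b), its average over the children is $\mu_v+O(\gamma)$, and the average of its square is $\sigma^2+O(\gamma)$. At the other nodes these identities are exact.

Define $\chi=0$ on the tail and at the root, and put $\chi(c)=\chi(v)+\sigma^2-s_c^2$. Since all lengths lie in $[\delta,1/\delta]$, we have $|\chi|=O(|h|)$.

Let $\Delta$ denote the increment in one step of $P$ from $v$. Then $E\Delta h=O(\gamma)$. Moreover, both $E(\Delta h)^2-\sigma^2$ and $E\Delta\chi$ equal

$$\frac{\mu_v(s_v^2-\sigma^2)}{\mu_v+s_v}+O(\gamma).$$

Consequently

$$E\Delta h=O(\gamma),\qquad E(\Delta h)^2-E\Delta\chi=\sigma^2+O(\gamma). \tag{7}$$

*The wave.* With $\xi=h(v)-\sigma t$, put

$$\varphi(v,t)=G(\xi)-\tfrac12\chi(v)\,G''(\xi).$$

Then $\psi_0$ is the state of Step 0 before normalization, and $\|\psi_0\|^2$ is bounded below by a positive multiple of $\ell$.

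For $0\le t\le T$, the residual $R(v,t)$ vanishes unless

$$-\ell-O(1)\le\xi\le O(1). \tag{8}$$

In this window $|\chi(v)|=O(T)$. Also $G^{(j)}=O(\ell^{1-j})$ for $1\le j\le4$, and $\Delta h$ and $\Delta\chi$ are bounded. Taylor's formula gives

$$\varphi(v,t+1)+\varphi(v,t-1)-2\varphi(v,t)=\sigma^2G''(\xi)+O(T\ell^{-3})$$

and

$$\begin{aligned}2(P\varphi-\varphi)(v,t)={}&\big(2G'(\xi)-\chi(v)G'''(\xi)\big)\,E\Delta h\\&+G''(\xi)\big(E(\Delta h)^2-E\Delta\chi\big)+O(\ell^{-2}+T\ell^{-3}).\end{aligned}$$

Subtracting and using (7), we obtain $R(v,t)=O(T^{-5/4})$.

*The weight of the window.* At every node,

$$\sum_{c\text{ child of }v}W_cs_c=W_vs_v\,(1+O(\gamma)).$$

Consider the edges that cross a given height $z=O(T)$, meaning that $h(v)\le z<h(c)$. They lie within $O(T)$ generations of the root. By induction on generations, their total $\sum W_cs_c$ is at most $\sigma(1+O(\gamma))^{O(T)}=O(1)$. Every edge has length at least $\delta$, and so crosses an integer multiple of $\delta$. Hence the edges meeting the window (8) have total weight $O(\ell)$.

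*Conclusion.* By (6), $\|\psi_{t+1}-Q\psi_t\|=O(T^{-5/4}\sqrt\ell)$. Since $Q$ is unitary,

$$\|Q^T\psi_0-\psi_T\|=O(T^{-1/4})\,\|\psi_0\| .$$

The function $\psi_T$ vanishes on edges leaving nodes with $h(v)<\sigma T-\ell-O(1)$. Such a node is therefore measured with probability $O(T^{-1/2})$. ∎

### Proof of Lemma 5.1

We use two known facts about quantum algorithms that make $q$ queries to a finite table. They apply in particular to classical algorithms.

**Fact A** (the hybrid argument [3]). Let $g$ be a fixed table and $g'$ a random table with $P(g'(z)\ne g(z))\le\beta$ for every entry $z$. Replacing $g$ by $g'$ changes the acceptance probability by $O(q\sqrt\beta)$.

**Fact B** (small-range distributions [17]). Let a table have independent entries with a common law. Replace it by $z\mapsto Y_{g(z)}$, where $Y_1,\dots,Y_H$ are independent with that law and $g$ is an independent uniformly random function into $\{1,\dots,H\}$. This changes the acceptance probability by $O(q^3/H)$.

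All implied constants below are absolute.

*Parameters.* Let $S$ be a ball of diameter $d$, and put $r=4\varepsilon/k\le d/16$. By a volume comparison, a maximal $2r$-separated subset of the concentric ball of radius $d/2-r$ has at least $(d/8r)^n=e^{B_0}$ points. Thus $S$ contains $N=\lceil e^{B_0}\rceil$ disjoint open balls of radius $r$, which we call *wells*.

For a large absolute constant $C_1$, put

$$H=\lceil C_1q^3+\ln N\rceil,\qquad N_0=\lfloor N/H\rfloor,\qquad N_1=H^9,\qquad \Lambda=\lfloor N/H^4\rfloor,\qquad L=\ln\frac{N_0}{N_1}.$$

If $C$ is large, the hypothesis $B_0\ge C\ln q$ ensures that $L\ge B_0-11\ln H\ge16$. Also $\Lambda\ge H^5e^L$. This gives (i).

Call the integers $\min\{N_0,\lfloor N_1(1+1/H)^j\rfloor\}$, $j\ge0$, the *cutoffs*. There are at most $2H\ln N+2\le H^3$ of them. For every integer $i\in[N_1,N_0]$, some cutoff lies between $i$ and $(1+1/H)i$.

*The cell problem.* There is a cell $c=(i,t)$ for every cutoff $i$ and every $t\in\{1,\dots,H\}$, so there are at most $H^4$ cells. With $\rho_c$ uniform on $\{1,\dots,i\}$, put

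$$\lambda_c=\ln(N_0/i),\qquad u_c=\ln(N_0/\rho_c).$$

We may write $\rho_c=\lceil iV\rceil$ with $V$ uniform on $(0,1)$. Then $u_c-\lambda_c\le-\ln V$, which proves (ii).

*The programs.* Assign the ranks $1,\dots,N_0$ to distinct wells, and call the other wells *blank*. A well of rank $\rho$ has parameter $w=\infty$ if $\rho\le N_1$, and $w=N_0+1-\rho$ otherwise. A blank well has $w=0$.

Let $\eta>0$ be small. If $x$ lies in a well, at distance $z$ from its boundary, put

$$f(x)=-\min\{kz/2,\ \eta w\}-\eta^2z .$$

Outside the wells, let $f(x)$ be $\eta$ times the distance to their union. For small $\eta$, this function is $k$-Lipschitz and has nonzero gradient almost everywhere. The family consists of these functions, over all assignments of ranks. The wells are congruent, so $p(\cdot)$ does not depend on the assignment.

We have $y_*=-2\varepsilon-\eta^2r$. Take $\eta N<\varepsilon$, so that every point of value at most $y_*+\varepsilon$ lies in a well of rank at most $N_1$. Take also $\eta r<1$, and $\eta$ so small that a boundary shell of width $2\eta N/k$ occupies at most a fraction $1/H$ of a well.

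*The level sets.* There are four cases.

1. If $y\ge0$, then $S(y)$ does not depend on the assignment.
2. If $-\eta^2r\le y<0$, then $S(y)$ consists of all ranked wells, up to their shells, and of congruent concentric balls in the blank wells. A uniform blank well is within $1/H$, in total variation, of a uniform choice among all $N$ wells.
3. If $-\eta N\le y<-\eta^2r$, let $i\ge N_1$ be the largest rank of a well meeting $S(y)$. Then $S(y)$ consists of the wells of rank less than $i$, up to their shells, and of part of the well of rank $i$.
4. If $y<-\eta N$, then $S(y)$ consists of congruent concentric balls in the wells of rank at most $N_1$. At $y=y_*$ these are single points, and we use the uniform law on them.

In case 3, round $i$ up to a cutoff. In every case, a uniform point of $S(f(x))$ can then be generated, with total variation error $O(1/H)$, by a fixed procedure with three inputs:

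- the value $f(x)$;
- auxiliary randomness independent of the assignment;
- a uniform well among those of rank at most $i(x)$, where the cutoff $i(x)$ is determined by $f(x)$.

We take $i(x)=N_0$ in cases 1 and 2, and $i(x)=N_1$ in case 4. The procedure uses the location of the chosen well, but not its rank. Furthermore,

$$i(x)=N_0,\quad\text{or}\quad x\text{ lies in a well of rank at most }i(x). \tag{9}$$

*The reduction.* Choose the assignment uniformly. Let the entries $\Phi(x,\omega)$ be independent, each being the representative of a uniform point of $S(f(x))$. As $|\Omega|\to\infty$, the empirical law of $\Phi(x,\cdot)$ converges to its intended law. Rounding changes $f$ by at most $k$ times the mesh, $p$ is uniformly continuous, and $p(y_*+\varepsilon)>0$. Hence, on sufficiently fine machines, $\Phi$ is $\gamma$-accurate with probability at least $0.9$.

Let the given algorithm finally look up the rank of the well containing its output, and accept if that rank is at most $N_1$. It accepts with probability at least $0.009$. We modify the experiment three times. In each version, a call costs $O(1)$ queries to the tables involved.

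First, generate each entry of $\Phi$ by the approximate procedure above. Two laws within $\beta$ in total variation are both mixtures giving weight $1-\beta$ to a common law. Compare each table with a table drawn from the common laws, using Fact A (compare [7]). The acceptance probability changes by $O(q/\sqrt H)$.

Second, regard each entry $(x,\omega)$ as carrying a vector of independent wells, one for each cutoff, of which it uses the coordinate $i(x)$. Given the assignment, these vectors are independent and identically distributed. By Fact B, at a cost $O(q^3/H)$, we may use only $H$ such vectors, selected by a random function $g(x,\omega)$. There is now one well $Z_c$ for each cell $c=(i,t)$. The ranks $\rho_c$ of these wells are independent and have the laws specified in the cell problem.

Third, condition on these ranks being distinct, which fails with probability at most $H^8/N_1=1/H$. The wells $Z_c$ then form a uniform tuple of distinct wells, independent of their ranks. Given these wells and ranks, any other well is ranked with probability at most $N_0/N\le1/H$. Make all those other wells blank in the rank table, keeping the same procedure for generating samples. By Fact A, this costs $O(q/\sqrt H)$.

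The resulting experiment can be simulated in the cell problem. Choose a uniformly random injection $\iota$ from names to wells, which is possible because $H^4\Lambda\le N$. Put $Z_c=\iota(c,\tau_c)$, give this well the rank $\rho_c$, and leave all other wells blank. The $Z_c$ again form a uniform tuple of distinct wells, independent of the ranks. Dropping the conditioning on distinct ranks costs at most $1/H$. The simulator itself chooses $\iota$, $g$ and the auxiliary randomness.

To evaluate $f(x)$, the simulator makes one evaluation at the name, if any, of the well containing $x$. To call the sampler at $(x,\omega)$, it proceeds as follows.

1. It records the rank of that well with one evaluation, and computes the cell $c=(i(x),g(x,\omega))$.
2. It draws from $c$, with the name of that well as witness. The draw is permitted by (9). Given the recorded data, the sampled point depends only on $\tau_c$, so the draw can add it to the output register.
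3. It erases $c$, and erases the recorded rank with a second evaluation.

This uses at most $3q$ calls, of which $T$ are draws. Acceptance means that the well containing the output has a valid name of depth at least $L$, and the simulator outputs that name. The total loss in probability is $O(q/\sqrt H+q^3/H)$, which is below $0.004$ when $C_1$ is large. The simulator therefore succeeds with probability at least $1/200$. This proves (iii). ∎
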